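# Diagonal Blocks Track Full Finetuning at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter-efficient finetuning tries to obtain the model that full finetuning (FT) would produce while training few weights. DiaBlo trains only $N$ diagonal blocks of size $d\times d$ in each weight matrix of width $m=Nd$, and it matches full FT in experiments. Its existing guarantees require generic low-rank activations and do not describe what training learns. We prove that, with randomly ordered coordinates and an $N$ times larger learning rate, DiaBlo follows the training trajectory of full FT. The result covers smooth deep networks, including transformers, with deterministic pretrained weights and with SGD or Adam in the feature-learning regime. It assumes boundedness of the full FT run, but no low rank and no linearization. Over a fixed training time, features differ by $O(d^{-1/2})$, while predictions and losses differ by only $O(d^{-1})$. With clipping, this holds at every width. Without clipping, it holds up to logarithmic factors for $N\lesssim\sqrt m$, and the exponent $1/2$ is sharp. No adapter confined to a fixed linear subspace of the same dimension improves either rate. If full gradient flow interpolates the data with a nondegenerate tangent kernel, DiaBlo also converges to a global minimizer, and the bounds hold for all time.

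## 1 Introduction

Pretrained networks are adapted to new tasks by finetuning, and updating every weight is expensive. Parameter-efficient finetuning (PEFT) restricts the update, most often to low rank as in LoRA (Hu et al., 2022). Gurses et al. (2025) proposed a simpler restriction, DiaBlo, which trains only the diagonal blocks of each weight matrix. With about one percent of the parameters, it performs like full FT on many language tasks.

Their theory explains part of this. It shows that a stationary point of DiaBlo is stationary for full FT when the activations and output gradients at that point have low rank and are in general position. It does not show that training reaches such a point, or relate that point to the model full FT would find. The main question is left open: *does training the diagonal blocks of a deep nonlinear network learn the same function as training every weight, and how large must the blocks be?*

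In this work, we answer the question for smooth networks. The difficulty is that the mask is reused at every step and is disconnected. The sampling errors within a block are therefore correlated, and they feed back through training. The pretrained weights are deterministic and offer no randomness to average over. We identify a class of first-order errors that every operation of training preserves, and we show that errors in this class cancel in the output.

Our contributions are as follows.

- **Equivalence with Full FT.** DiaBlo tracks the features of full FT to order $d^{-1/2}$ and its predictions to order $d^{-1}$, on training and test data (Theorem 1).
- **Global Convergence.** If the tangent kernel of full gradient flow is eventually nondegenerate, DiaBlo reaches zero loss and learns nearly the same predictor (Theorem 2).
- **Optimal Parameter Efficiency.** Both rates are optimal among linear adapters. Prediction error $\varepsilon$ costs $O(m/\varepsilon)$ parameters per layer, whereas LoRA with a frozen down-projection needs $\Omega(m/\varepsilon^2)$ (Theorem 3).
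- **Sharp Thresholds.** Neither the limit of about $\sqrt m$ blocks without clipping nor the general training horizon of order $\log d$ can be extended (Theorem 4).

## 2 Background and Related Works

Much of PEFT theory concerns expressivity (Zeng and Lee, 2024) or linearized training (Malladi et al., 2023). Xu and Zhang (2024) observed that fixed random masks work well with large learning rates, and analyzed them for linear regression. Yang and Wang (2023) showed that random pruning with rescaling preserves the tangent kernel at random initialization. DARE (Yu et al., 2024) drops and rescales the entries of an update after dense training has finished. None of these results controls masked training of a pretrained network while its features move.

We use the feature-learning scaling of Yang and Hu (2021). Our description of training as a circuit is modeled on the tensor programs of Yang and Littwin (2023), which give infinite-width limits for random initial weights. The rule of scaling the learning rate inversely with density is due to Dey et al. (2024) and, for structured layers, Qiu et al. (2024).

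Maass and Chizat (2026) prove that gradient masking and dropout are asymptotically equivalent in feature-learning ResNets. Their networks are randomly initialized, and their masks have fixed density and are redrawn at each step. The random batch method for particle systems (Jin et al., 2020) replaces global averages by averages over random blocks, also redrawn at each step. Here the weights are deterministic, the blocks never change, and their density may tend to zero. Our proofs use the classical tools of Hoeffding projection and decoupling (de la Peña and Giné, 1999).

## 3 Methodology

### 3.1 Finetuning Diagonal Blocks of a Deep Network

**Notation.** For $v\in\mathbb R^m$, let $\langle v\rangle=\frac1m\sum_i v_i$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\|\cdot\|_{\rm rms}$ for the root mean square of the entries. For a random scalar, vector or array $X$, let $\|X\|_p=(\mathbb E\|X\|_{\rm rms}^p)^{1/p}$. A bar marks a quantity in the full FT run.

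**Algorithm.** Let $m=Nd$ with $N\ge2$. Fix any partition of $[m]$ into *strata* $I_1,\dots,I_d$ of size $N$. Assign coordinates to blocks by independent uniform bijections $\pi_a:I_a\to[N]$, drawn once. Write $i\sim j$ when $i$ and $j$ are in the same block. An adapted layer is

$$
x\mapsto\Big(W_0+\frac{\Theta}{m}\Big)x\quad\text{(full FT)},\qquad
x\mapsto(W_0+D)x,\quad D_{ij}=\frac{\Theta_{ij}\mathbf 1[i\sim j]}{d}\quad\text{(DiaBlo)}.
$$

After sorting the coordinates by block, $D$ is block diagonal. The bijections are the only source of randomness. The weights, data and minibatch order are fixed.

Choosing the strata at random gives a uniform shuffle of the coordinates, so our upper bounds cover that case. No explicit shuffle is needed where the law of the pretrained model is already permutation invariant, as for MLP and residual coordinates after i.i.d. initialization and equivariant pretraining. Coordinates grouped into attention heads do need one.

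**Training as a circuit.** A *circuit* is a finite acyclic graph whose nodes are vectors in $\mathbb R^m$ or arrays in $\mathbb R^{m\times m}$. Its inputs are constants and parameter arrays. Its gates are:

1. multiplication of a vector by a frozen matrix;
2. an *entrywise* $C^2$ function of nodes of the same type;
3. *pooling*, a fixed convex combination of any number of nodes of the same type;
4. *broadcast* $v\mapsto v\mathbf 1^\top$, and transposition;
5. the *row average*, which is $\mathcal F$ in full FT and $\mathcal B$ in DiaBlo:

$$
(\mathcal FX)_i=\frac1m\sum_jX_{ij},\qquad(\mathcal BX)_i=\frac1d\sum_{j\sim i}X_{ij}.
$$

DiaBlo stores only the array entries with $i\sim j$. Both runs start from $\Theta_0^\ell=0$ in every layer $\ell$ and take finitely many steps

$$
\Theta^\ell_{t+1}=\Theta^\ell_t+\eta_tU_t^\ell,\qquad 0\le\eta_t\le1,\qquad T=\sum_t\eta_t .
$$

The array $U_t^\ell$ is computed from $\Theta_0,\dots,\Theta_t$ by a circuit of depth at most $L$, where $L\ge 1$. Further circuits of depth at most $L$ evaluate the model on test data. Let $V$ be the total number of nodes.

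**Scope.** An adapted layer adds the row average of $(\Theta_{ij}x_j)$ to $W_0x$. Averaging over all coordinates, averaging within heads, and rotary embeddings are frozen matrices of norm one. Normalization, softmax attention, gated MLPs and residual connections are therefore circuits. Quotients and square roots are extended smoothly beyond the range that bounded inputs can produce. Predictions and losses have the form $\langle v\rangle$. Layers of different but comparable widths are handled by taking the disjoint union of their index sets and padding with zeros.

Broadcast and row average are adjoint for the normalized inner products in both runs. Backpropagation through $C^3$ gates is thus the same circuit in both, and it returns $m$ times the gradient with respect to the entries of the weight matrix. Momentum and Adam's bias-corrected moments are poolings. This covers SGD and AdamW with denominator $\sqrt{\hat v+\epsilon_{\rm Adam}^2}$, for fixed $\epsilon_{\rm Adam}>0$. In terms of the weights, DiaBlo uses the same optimizer with an $N$ times larger learning rate and the same decay factor per step.

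### 3.2 Theoretical Analysis

**DiaBlo Tracks Full FT.** Call the full run *$K$-regular* if, for some $R$ with $1\le R\le K-1$:

- every frozen matrix has operator norm at most $K$;
- every entry of every node in the full run lies in $[-R,R]$;
- every entrywise gate has $q\le K$ arguments, and its partial derivatives of orders $0,1,2$ are bounded by $K$ on $[-R-1,R+1]^q$.

Nothing is assumed about the DiaBlo run. *Clipped DiaBlo* clips the arguments of entrywise gates to $[-R-1,R+1]$. Such clipping has no effect on the full run.

**Theorem 1.** *Suppose the full run is $K$-regular. Let $C=K^{c_0L}$, where $c_0$ is a sufficiently large absolute constant, and let*

$$
\Gamma=C\prod_t(1+C\eta_t)\le Ce^{CT}.
$$

*(a) For all $m$ and $d$, all $p\ge2$ and every vector node $v$, clipped DiaBlo satisfies*

$$
\|\langle v\rangle-\langle\bar v\rangle\|_p\le\frac{\Gamma p^3}{d},\qquad\|v-\bar v\|_p\le\frac{\Gamma p^3}{\sqrt d}.
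$$

*(b) Let $0<\delta<1$ and $p=2+\log(3Vm/\delta)$. If $N\le\sqrt m/(\Gamma p^3)$, then with probability at least $1-\delta$, DiaBlo without clipping satisfies*

$$
|\langle v\rangle-\langle\bar v\rangle|\le\frac{\Gamma p^3}{d},\qquad\|v-\bar v\|_{\rm rms}\le\frac{\Gamma p^3}{\sqrt d}\tag{1}
$$

*at every vector node simultaneously.*

The proof is in Appendix A.1.1. Given $K$, $L$ and $T$, the bound on $\Gamma$ does not depend on the width, the batch size, the number of steps or the rank of the data. The frozen weights may be quantized, provided both runs use the same ones.

The theorem also gives stationarity without a rank assumption. The normalized full gradient at DiaBlo's weights, including its untrained entries, is a pooling of outer products $gx^\top$ of vector nodes. By (1), it is within $O(K\Gamma p^3/\sqrt d)$ in root mean square of the gradient in the full run. So DiaBlo is nearly stationary for the full objective at every step at which full FT is.

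For a bounded number of steps, $\Gamma$ is polynomial in $K$. The bound on the entries can also be replaced by a tail term.

**Corollary 1.** *Assume only that frozen matrices have norm at most $K\ge2$, that entrywise gates have at most $K$ arguments, and that row averages are applied to outputs of entrywise gates. Run DiaBlo with each entrywise gate $\phi$ replaced by a $C^2$ function $\tilde\phi$ whose partial derivatives of orders $0,1,2$ are bounded by $K$ everywhere. Let $\tau$ be the largest value of $\|\tilde\phi(\bar u)-\phi(\bar u)\|_{\rm rms}$ over all gates, where $\bar u$ denotes the arguments in the full run. Then both bounds of Theorem 1(a) hold with $\Gamma\tau$ added.*

**DiaBlo Converges to a Global Minimizer.** Consider a network whose forward pass uses row averages only in adapted layers. Let $f_1,\dots,f_M$ be its predictions on the training set, with labels $|y_s|\le K$ and residuals $\rho_s=f_s-y_s$. Let $G_s^\ell$ be the array obtained by backpropagating $f_s$. In either run, gradient flow on $\frac12\|\rho\|^2$ reads

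$$
\dot\Theta^\ell=-\sum_s\rho_sG_s^\ell,\qquad\dot\rho=-H\rho,\qquad H_{ss'}=\sum_\ell\big\langle\text{row average of }G_s^\ell\odot G_{s'}^\ell\big\rangle .
$$

Here $V$ counts the nodes of the circuits that compute $f$, $G$, $H$ and any test predictions at a single time.

**Theorem 2.** *Suppose the full flow is $K$-regular for all $t\ge0$, with a common $R$, and that $\bar H(t)\succeq\lambda I$ for $t\ge T_0$, where $\lambda>0$. There is $\Gamma=\Gamma(K,L,V,\lambda,T_0)$ with the following property. Let $p=2+\log(3Vm/\delta)$ and $N\le\sqrt m/(\Gamma p^3)$. With probability at least $1-\delta$, the DiaBlo flow without clipping converges to a global minimizer of the full FT objective. Moreover, it satisfies $\|\rho(t)\|\le\Gamma e^{-\lambda t/2}$ and (1) for all $t\ge0$.*

The proof is in Appendix A.1.2. The kernel condition concerns only the late phase of the full run. Features and kernel may change by order one during training.

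## 4 Optimality of the Guarantees

### 4.1 Comparison with Other Adapters

A *linear adapter* restricts the update to a linear subspace that is chosen, possibly at random, before the task is seen. Examples are task-independent masks and LoRA with a frozen down-projection (Zhang et al., 2023). DiaBlo is a linear adapter of dimension $md$.

**Theorem 3.** *Let $m$ be a power of two. There is a finite family of one-layer tasks, with a common $W_0$, with $T=1$, and with absolute constants $K$ and $L$, such that the following holds for every training algorithm.*

*(a) For any linear adapter of dimension at most $md$, some task and test example have feature error $\|v-\bar v\|_2\ge1/(2\sqrt d)$ and expected loss at least $1/(8d)$. Full FT has loss zero there.*

*(b) For updates $BA$, with $A\in\mathbb R^{r\times m}$ chosen before the task and $1\le r\le d$, some task and test prediction have $\|\langle v\rangle-\langle\bar v\rangle\|_2\ge1/(2\sqrt r)$.*

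The proof is in Appendix A.1.3. Both rates in Theorem 1 are therefore optimal among linear adapters. At the equal budget $r=d$, the prediction error of DiaBlo is quadratically smaller than the worst-case error of a frozen low-rank projection. The theorem makes no claim about LoRA with both factors trained.

### 4.2 Number of Blocks and Training Time

**Theorem 4.** *Let $N$ be even.*

*(a) For every $0<\gamma<1/2$ there is a one-step regular run, with $K$ and $L$ depending only on $\gamma$, with the following property. If $N\ge m^{1/2+\gamma}$, then DiaBlo without clipping has prediction error at least $c_\gamma m$ with probability at least $1/12$, where $c_\gamma>0$.*

*(b) For odd $d$ there is a run with unit steps, regular for all time with absolute $K$ and $L$, in which the losses of DiaBlo and full FT differ by at least $1$ after $1+\lceil\log_{3/2}(2d)\rceil$ steps. This holds with or without clipping.*

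The proof is in Appendix A.1.4. Part (a) shows that the exponent $1/2$ in Theorem 1(b) is sharp. Part (b) shows that $\Gamma$ must grow exponentially in $T$ in general, so Theorem 2 needs some additional hypothesis.

## 5 Conclusion

For smooth deep networks, diagonal blocks reproduce the trajectory of full FT, and they do so at the best rate available to a linear adapter. The governing quantity is the block size. With clipping, the size needed for a given accuracy does not grow with the width.

The constants are worst-case. They grow rapidly with depth and training time, and they may depend on the context length and on $\epsilon_{\rm Adam}$ through $K$. The results therefore determine rates and thresholds, and do not give numerical guarantees for a particular language model. Nonsmooth activations, and convergence for all time under Adam, remain open.

## A Appendix

### A.1 Proofs

#### A.1.1 Proof of Theorem 1

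Fix $p\ge2$ and put $\epsilon=p^3/d$. The symbol $\lesssim$ hides absolute constants. For arrays in the DiaBlo run and for their errors, $\|X\|_{\rm rms}^2=\frac1{md}\sum_{i\sim j}X_{ij}^2$. For a random vector, Minkowski's inequality gives $\|v\|_p\le\max_i\|v_i\|_p$.

We use the following inequality for martingale differences $Y_a$ (Rio, 2009):

$$
\Big\|\sum_aY_a\Big\|_p^2\le(p-1)\sum_a\|Y_a\|_p^2.\tag{2}
$$

Suppose that each $Y_{bc}$, $b\ne c$, is a function of $(\pi_b,\pi_c)$ with mean zero in each variable separately. Applying (2) twice to the terms with $b<c$, and likewise to those with $b>c$, gives

$$
\Big\|\sum_{b\ne c}Y_{bc}\Big\|_p\le2p\Big(\sum_{b\ne c}\|Y_{bc}\|_p^2\Big)^{1/2}.\tag{3}
$$

Let $j_c(i)$ be the element of $I_c$ in the block of $i$. Call a deterministic array $k$ *centered* if $k_{ij}=0$ whenever $i$ and $j$ share a stratum, and $\sum_{j\in I_c}k_{ij}=0$ for all $i$ and $c$. In that case

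$$
\mathcal Bk=\sum_{b\ne c}Z_{bc},\qquad(Z_{bc})_l=\frac1d\,k_{l,j_c(l)}\,\mathbf 1[l\in I_b].
$$

Given a deterministic array $X$, subtract the mean of each row over each stratum, and then set the entries within a common stratum to zero. The result is a centered $k$ with

$$
\|k\|_\infty\le2\|X\|_\infty,\qquad\|\mathcal BX-\mathcal FX-\mathcal Bk\|_\infty\le2\|X\|_\infty/d.\tag{4}
$$

We need three auxiliary lemmas.

**Lemma 1.** *Let $k$ be centered with $\|k\|_\infty\le1$. Let $u\in\mathbb R^m$ be deterministic, with restriction $u_{I_b}$ to $I_b$.*

*(i) $\|u^\top Z_{bc}\|_p\le6\sqrt p\,\|u_{I_b}\|/d$. The same bound holds conditionally on $j\sim n$, for any $j\in I_b$ and $n\in I_c$.*

*(ii) $\|u^\top\mathcal Bk\|_p\le12\sqrt\epsilon\,\|u\|$.*

*Proof.* The map $l\mapsto j_c(l)$ is a uniform bijection from $I_b$ to $I_c$. Reveal its values in order of decreasing $|u_l|$. The completions of two possible values at $l$ can be coupled by a transposition, which changes only the term at $l$ and one later term. So the Doob martingale increment at $l$ is at most $4|u_l|/d$ in absolute value. By (2), the deviation of $u^\top Z_{bc}$ from its mean has norm at most $4\sqrt p\,\|u_{I_b}\|/d$. The mean is zero.

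Given $j\sim n$, the rest of the bijection is uniform, so the same deviation bound applies. Since $k$ is centered,

$$
\mathbb E[u^\top Z_{bc}\mid j\sim n]=\frac1d\Big(u_jk_{jn}-\frac1{N-1}\sum_{l\in I_b\setminus\{j\}}u_lk_{ln}\Big).\tag{5}
$$

This is at most $2\|u_{I_b}\|/d$ in absolute value, which proves (i). Part (ii) follows from (i) and (3), because $\sum_{b\ne c}\|u_{I_b}\|^2\le d\|u\|^2$. ∎

The next lemma is the main step. It follows a sampling error through an arbitrary matrix and then through a second average over the same blocks. Up to $O(\epsilon)$, the result is again a single sampling error.

**Lemma 2.** *Let $A$, $\beta$ and $k$ be deterministic, with $\|A\|\le1$, $\|\beta\|_\infty\le1$, $\|k\|_\infty\le1$ and $k$ centered. Put*

$$
\Phi_i=\frac1d\sum_{j\sim i}\beta_{ij}(A\,\mathcal Bk)_j .
$$

*There is a centered $\kappa$ with $\|\kappa\|_\infty\le2$ such that $\|\Phi_i-(\mathcal B\kappa)_i\|_p\lesssim p^2/d$ for every $i$.*

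*Proof.* Fix $i\in I_o$. Composing all the $\pi_a$ with one permutation does not change the partition into blocks. We may therefore fix $\pi_o$ without changing its law. Let $v_a=\beta_{i,j_a(i)}A^\top e_{j_a(i)}$. This vector depends only on $\pi_a$, and

$$
\Phi_i=\frac1d\sum_a\sum_{b\ne c}v_a^\top Z_{bc},\qquad\|v_a\|\le1,\qquad\Big\|\sum_av_a\Big\|\le\sqrt d .
$$

The deterministic vector $\mu=\frac1d\sum_a\mathbb Ev_a$ has norm at most $d^{-1/2}$. Hence $\|\mu^\top\mathcal Bk\|_p\lesssim p^{3/2}/d$ by Lemma 1(ii).

Put $v_a^\circ=v_a-\mathbb Ev_a$, so that $\|v_a^\circ\|\le2$ and $v_o^\circ=0$. It remains to study $\frac1d\sum(v_a^\circ)^\top Z_{bc}$ over $a\ne o$ and $b\ne c$. We split these triples into four classes.

*Class 1: $a\notin\{b,c\}$.* Let $J$ be an independent uniformly random subset of $[d]$. The sum over this class equals

$$
\frac8d\,\mathbb E_J\sum_{a\in J}(v_a^\circ)^\top\zeta_J,\qquad\zeta_J=\sum_{b,c\notin J,\ b\ne c}Z_{bc}.
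$$

Fix $J$. Then $\zeta_J=\mathcal Bk'$ for a centered restriction $k'$ of $k$, and $\zeta_J$ is independent of $(\pi_a)_{a\in J}$. Each summand has norm $\lesssim\sqrt\epsilon$ by Lemma 1(ii). Given $(\pi_b)_{b\notin J}$, the summands are independent with mean zero. By (2) and Minkowski's inequality over $J$, the class contributes $\lesssim\sqrt{pd\epsilon}/d=p^2/d$.

*Class 2: $\{b,c\}=\{a,o\}$.* Condition on $j_a(i)$, which determines $v_a^\circ$. The conditional form of Lemma 1(i) bounds each term by $12\sqrt p/d$. There are fewer than $2d$ terms, so the class contributes $\lesssim\sqrt p/d$.

*Class 3: $c=a$ and $b\ne o$.* Fix $a$ and condition on $\pi_a$. The terms indexed by $b$ are independent with mean zero. By (2) and Lemma 1(i), their sum has norm at most $12p/d$. Averaging over $a$, the class contributes $\lesssim p/d$.

*Class 4: $b=a$ and $c\ne o$.* Let $Y_{ac}=(v_a^\circ)^\top Z_{ac}$. Conditioning on $\pi_a$ gives $\mathbb E[Y_{ac}\mid\pi_a]=0$ and $\|Y_{ac}\|_p\le12\sqrt p/d$. The variables $Y_{ac}-\mathbb E[Y_{ac}\mid\pi_c]$ have mean zero in each argument. By (3), they contribute $\lesssim p^{3/2}/d$.

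We compute the remaining projections. Since $\mathbb E[Z_{ac}\mid\pi_c]=0$, we may replace $v_a^\circ$ by $v_a$ in $\mathbb E[Y_{ac}\mid\pi_c]$. Given $\pi_c$, the element $n=j_c(i)$ is fixed and $j=j_a(i)$ is uniform on $I_a$. Given $j$ as well, the bijection from $I_a$ to $I_c$ is uniform subject to $j\sim n$. Formula (5) therefore gives $\mathbb E[Y_{ac}\mid\pi_c]=\kappa^a_{i,j_c(i)}/d$, where

$$
\kappa^a_{in}=\frac1N\sum_{j\in I_a}\beta_{ij}\Big(A_{jj}k_{jn}-\frac1{N-1}\sum_{l\in I_a\setminus\{j\}}A_{jl}k_{ln}\Big).
$$

As a function of $n$, this is bounded by $2$, vanishes on $I_a$, and sums to zero on every stratum. Define row $i$ of $\kappa$ by $\kappa_{in}=\frac1d\sum_{a\ne o}\kappa^a_{in}$ for $n\notin I_o$, and $\kappa_{in}=0$ for $n\in I_o$. Then $\kappa$ is centered, and the projections contribute exactly $(\mathcal B\kappa)_i$. ∎

**The size of an error.** A *vector atom* is $z=A\,\mathcal Bk$, with $A$ and $k$ as in Lemma 2. An *array atom* is $(\beta_{ij}z_i)$ or $(\beta_{ij}z_j)$, where $z$ is a vector atom and $\beta$ is deterministic with $\|\beta\|_\infty\le1$. A *fluctuation of weight $w$* is a finite linear combination of atoms whose coefficients are deterministic and have absolute sum at most $w$.

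For a vector fluctuation $Y$ of weight $w$, Lemma 1(ii) gives

$$
\|Y_i\|_{2p}\lesssim w\sqrt\epsilon,\qquad\|\langle Y\rangle\|_p\lesssim w\sqrt{\epsilon/m}\le w\epsilon,\qquad\|Y\odot Y\|_p\lesssim w^2\epsilon.\tag{6}
$$

The last bound also holds for array fluctuations. Indeed, $(\sum\alpha_sz_s)^2\le w\sum|\alpha_s|z_s^2$ entrywise, and broadcast and transposition preserve the root mean square.

For a random vector or array $E$, define its *size* by

$$
\sigma(E)=\inf\big\{w^2+\|E-Y\|_p/\epsilon:\ Y\text{ is a fluctuation of weight }w\big\}.
$$

The function $\sigma$ is finite and convex, and $\sigma(\alpha E)\le\max(1,\alpha^2)\sigma(E)$. For $\eta\ge0$, the inequality $(w+\eta w')^2\le(1+\eta)(w^2+\eta w'^2)$ gives

$$
\sigma(E+\eta E')\le(1+\eta)\big(\sigma(E)+\eta\,\sigma(E')\big).\tag{7}
$$

If $E$ is a vector with $\sigma(E)\le S$ and $S\ge1$, then (6) gives

$$
\|\langle E\rangle\|_p\lesssim S\epsilon,\qquad\|E\|_p\lesssim S\sqrt d\,\epsilon,\qquad\big\|\,\|E\|_\infty\big\|_p\lesssim S\sqrt m\,\epsilon,\tag{8}
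$$

where the last bound assumes $p\ge\log m$. To see that bound, use $\|\max_i|Y_i|\|_p\le m^{1/p}\max_i\|Y_i\|_p$ for the fluctuation, and $\|Q\|_\infty\le\sqrt m\,\|Q\|_{\rm rms}$ for the remainder $Q=E-Y$.

The *error* of a node is its value in clipped DiaBlo minus its value in the full run.

**Lemma 3.** *If the errors of all inputs to a gate have size at most $S$, where $S\ge1$, then the error of its output has size at most $K^{O(1)}S$.*

*Proof.* Write each input error as $Y+Q$, where $Y$ is a fluctuation of weight $\sqrt{2S}$ and $\|Q\|_p\le2S\epsilon$. A frozen matrix multiplies both bounds by at most $K$. Broadcast and transposition preserve them. Pooling is covered by convexity.

Consider an entrywise gate $\phi$, and let $\phi^{\rm cl}$ be its clipped version. It is $K$-Lipschitz in each argument. At every entry,

$$
\Big|\phi^{\rm cl}(\bar u+Y+Q)-\phi(\bar u)-\sum_s\partial_s\phi(\bar u)Y_s\Big|\le K\sum_s|Q_s|+2K\Big(\sum_s|Y_s|\Big)^2,\tag{9}
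$$

where $s$ indexes the arguments. To verify this, first remove $Q$ by the Lipschitz bound. Then use Taylor's theorem if $\sum_s|Y_s|\le1$, and the Lipschitz bound otherwise. The values $\bar u$ are deterministic, so the linear term is a fluctuation of weight $K^2\sqrt{2S}$. By (6), the right side of (9) has norm $\lesssim K^3S\epsilon$.

Finally, the error of a row average is

$$
(\mathcal B-\mathcal F)\bar X+\mathcal BQ+\mathcal BY .
$$

By (4), the first term is $2K$ times an atom plus a remainder bounded by $2K/d$. Jensen's inequality gives $\|\mathcal BQ\|_p\le\|Q\|_p$. For the third term it suffices to treat atoms. By Lemma 2, $\mathcal B(\beta_{ij}z_j)$ is twice an atom plus a remainder of norm $\lesssim\epsilon$. For the other kind of atom,

$$
\mathcal B(\beta_{ij}z_i)=(\mathcal F\beta)\odot z+(\mathcal B\beta-\mathcal F\beta)\odot z .
$$

The first summand is an atom. The second has norm $\lesssim\epsilon$ by (4), (6) and Hölder's inequality. ∎

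*Proof of Theorem 1.* Let $S_t=1+\max_{s\le t,\,\ell}\sigma(\Theta_s^\ell-\bar\Theta_s^\ell)$, so that $S_0=1$. By Lemma 3, every node computed from $\Theta_0,\dots,\Theta_t$ has an error of size at most $C_1S_t$, where $C_1=K^{O(L)}$. By (7),

$$
S_{t+1}\le(1+\eta_t)(1+C_1\eta_t)S_t\le(1+3C_1\eta_t)S_t .
$$

Part (a) now follows from (8).

For (b), apply Markov's inequality to the three bounds in (8) at every vector node. With probability at least $1-3Ve^{-p}\ge1-\delta$, the clipped run satisfies (1), and every vector error has entries bounded by $\omega=\Gamma_1\sqrt m\,\epsilon$. Here $\Gamma_1$ has the same form as $\Gamma$.

Let $\theta_t=\max_{s\le t,\,\ell}\|\Theta_s^\ell-\bar\Theta_s^\ell\|_\infty$, taken over the stored entries. Every array node is built from constants, parameters and broadcast vectors by gates that are Lipschitz in $\|\cdot\|_\infty$. Enlarging $C_1$ if needed, every array node at step $t$ satisfies

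$$
\|X-\bar X\|_\infty\le C_1(\omega+\theta_t).\tag{10}
$$

It follows that $\omega+\theta_{t+1}\le(1+C_1\eta_t)(\omega+\theta_t)$. Since $\eta_t\le1$, a product of two quantities of the form $\Gamma$ is bounded by another, with a larger $c_0$. Every entry of every error is therefore at most

$$
\Gamma\sqrt m\,\epsilon=\Gamma p^3N/\sqrt m\le1 .
$$

So no clipping occurs, and the clipped and unclipped runs coincide. ∎

*Proof of Corollary 1.* Take the full run with gates $\tilde\phi$ as the reference. The proof of (a) used the bound on its entries only in (9) and at row averages. Inequality (9) now holds for every $\bar u$, and every averaged array is bounded by $K$. Hence (a) holds relative to this reference.

Now compare the two full runs in root mean square over all entries. Each modified gate multiplies the largest input difference by at most $K^2$ and adds at most $\tau$. If $\Delta_t$ is the largest parameter difference up to step $t$, then all nodes differ by at most $C_1(\tau+\Delta_t)$. Thus $\tau+\Delta_{t+1}\le(1+C_1\eta_t)(\tau+\Delta_t)$, and all nodes differ by at most $\Gamma\tau$. ∎

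#### A.1.2 Proof of Theorem 2

In this proof, $C$ denotes constants depending only on $K,L,V,\lambda,T_0$. Compute $G$ and $H$ with clipped circuits. After inserting an identity gate, we may assume that all entries of $G$ are bounded by $K$. Let $\Pi$ clip the entries of an $M\times M$ matrix to $[-\lambda/(2M),\lambda/(2M)]$, so that $\|\Pi(\cdot)\|\le\lambda/2$. Consider the auxiliary system

$$
\dot\Theta^\ell=-\sum_s\hat\rho_sG_s^\ell,\qquad\dot{\hat\rho}=-\big(\bar H+\Pi(H-\bar H)\big)\hat\rho,\qquad\Theta(0)=0,\quad\hat\rho(0)=\bar\rho(0).
$$

Its right side is locally Lipschitz with linear growth, so it has a global solution. We will show that, with high probability, this solution is the true DiaBlo flow.

*Step 1: residuals.* The matrix $\bar H$ is always positive semidefinite, and $\bar H\succeq\lambda I$ after time $T_0$. Hence $\|\hat\rho(t)\|$ and $\|\bar\rho(t)\|$ are at most $Ce^{-\lambda t/2}$. The propagator of $-\bar H$ from time $u$ to time $t$ has norm at most $Ce^{-\lambda(t-u)}$. Duhamel's formula gives

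$$
e^{\lambda t/2}\|\hat\rho(t)-\bar\rho(t)\|\le C\int_0^te^{-\lambda(t-u)/2}\|H(u)-\bar H(u)\|_\infty\,du.\tag{11}
$$

*Step 2: sizes stay bounded.* Let $E^\ell=\Theta^\ell-\bar\Theta^\ell$ and $S(t)=1+\sup_{u\le t}\max_\ell\sigma(E^\ell(u))$, which is finite for finite $t$. We have $\dot E^\ell=e^{-\lambda t/2}F^\ell$, where

$$
F^\ell=-e^{\lambda t/2}\sum_s\big[\bar\rho_s(G_s^\ell-\bar G_s^\ell)+(\hat\rho_s-\bar\rho_s)G_s^\ell\big].
$$

The coefficients $e^{\lambda t/2}\bar\rho_s$ are deterministic and bounded, so the first terms have size at most $CS(t)$ by Lemma 3. The entries of $H$ are sums of means of vector nodes. By Lemma 3, (8) and (11), the second terms have norm at most $CS(t)\epsilon$. Hence $\sigma(F^\ell(t))\le CS(t)$.

For $t<t'$, put $\eta=\int_t^{t'}e^{-\lambda u/2}du$. The probability space is finite, so $\sigma$ is a finite convex function on a finite-dimensional space and Jensen's inequality applies. Together with (7), it gives

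$$
S(t')\le(1+\eta)\big(S(t)+C\eta\,S(t')\big).
$$

Taking $C\ge1$, this yields $S(t')\le4S(t)$ whenever $\eta\le1/(4C)$. Since $\int_0^\infty e^{-\lambda u/2}du=2/\lambda$, we conclude that $\sup_tS(t)\le C$.

*Step 3: all times at once.* In both runs, $\|\dot\Theta\|_\infty\le Ce^{-\lambda t/2}$. Clipped circuits are Lipschitz in root mean square. Every vector node is therefore $C$-Lipschitz in root mean square as a function of $e^{-\lambda t/2}\in(0,1]$.

Apply (8) and Markov's inequality at the $m$ times where $e^{-\lambda t/2}\in\{1/m,2/m,\dots,1\}$. The total failure probability is at most $3Vme^{-p}\le\delta$. Passing to an arbitrary time changes a vector node by at most $C/m\le C\epsilon$ in root mean square. So, outside the failure event, every vector node satisfies for all $t$

$$
|\langle v-\bar v\rangle|\le C\epsilon,\qquad\|v-\bar v\|_{\rm rms}\le C\sqrt d\,\epsilon,\qquad\|v-\bar v\|_\infty\le C\sqrt m\,\epsilon.\tag{12}
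$$

*Step 4: removing the clipping.* On this event, $\|H-\bar H\|_\infty\le C\epsilon$ for all $t$. By (11), $\|\hat\rho-\bar\rho\|\le C\epsilon e^{-\lambda t/2}$. Let $\theta(t)=\max_\ell\|E^\ell(t)\|_\infty$. As in (10), all array errors are at most $C(\sqrt m\,\epsilon+\theta(t))$, so

$$
\theta(t)\le C\int_0^te^{-\lambda u/2}\big(\sqrt m\,\epsilon+\theta(u)\big)\,du .
$$

Grönwall's inequality gives $\theta(t)\le C\sqrt m\,\epsilon$. By hypothesis, $\sqrt m\,\epsilon\le1/\Gamma$. For large $\Gamma$, neither $\Pi$ nor any gate clipping is ever active.

Thus $G$ and $H$ are the true gradients and kernel at $\Theta(t)$. The true residual satisfies $\dot\rho=-H\hat\rho=\dot{\hat\rho}$. The two networks agree at $\Theta=0$, so $\rho(0)=\hat\rho(0)$ and hence $\rho=\hat\rho$. The auxiliary solution is therefore the DiaBlo flow. Its speed is integrable, so it converges. The limit has zero loss and is a global minimizer. Finally, (12) gives (1). ∎

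#### A.1.3 Proof of Theorem 3

Let $x^1,\dots,x^m\in\{\pm1\}^m$ be the rows of a Hadamard matrix. Use one adapted layer with $W_0=0$, output $h$ and loss $\frac12\|h-y\|_{\rm rms}^2$. For $a\le m$ and $s\le2d$, task $(a,s)$ has the single training example $(x^s,x^a)$. Its test examples are $(x^{s'},\mathbf 1[s=s']x^a)$ for $s'\le2d$. One unit gradient step of full FT gives $\bar\Theta=x^a(x^s)^\top$, which fits every test example. All entries in this run are bounded by an absolute constant.

(a) Condition on the adapter's subspace. Map a weight update $\Delta$ to

$$
P(\Delta)=\big(\langle x^{a'}\odot\Delta x^{s'}\rangle\big)_{a'\le m,\ s'\le2d}\in\mathbb R^{2md}.
$$

By Parseval's identity, the sum of $\|h-y\|^2_{\rm rms}$ over the test examples of task $(a,s)$ equals $\|P(\Delta)-e_{a,s}\|^2$. The image of the subspace under $P$ has codimension at least $md$. The squared distances from the vectors of an orthonormal basis to a subspace sum to its codimension. The average of $\|h-y\|^2_{\rm rms}$ over the $2md$ tasks and $2d$ test examples is therefore at least $md/(4md^2)=1/(4d)$. Taking expectations, some task and test example attain this bound.

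(b) Use the tasks $(1,s)$ with $s\le2r$, and let $B_s$ be the factor learned on task $(1,s)$. The predictions $\langle x^1\odot B_sAx^{s'}\rangle$, for $s,s'\le2r$, form a matrix of rank at most $r$. Full FT gives the identity matrix $I_{2r}$. The squared Frobenius distance between the two is at least $r$, so the mean squared error per entry is at least $1/(4r)$. Taking expectations finishes the proof. ∎

#### A.1.4 Proof of Theorem 4

Choose $x\in\{\pm1\}^m$ with sum zero on every stratum. The average of $x$ over each block is then a mean of $d$ independent uniform signs. In both parts, $h$ is the output of one adapted layer with $W_0=0$.

(a) Let $q=\lceil2/\gamma\rceil$ and $W=m^{-1/2}e_1\mathbf 1^\top$, so that $\|W\|=1$. Use the prediction

$$
f=\big\langle h+(W(h\odot h))^{\odot q}\big\rangle .
$$

One unit gradient step on input $\mathbf 1$ with loss $\frac12(f-1)^2$ gives $\Theta=\mathbf 1\mathbf 1^\top$ in both runs. Now test on $x$. In full FT, $\bar h=0$ and $\bar f=0$, and the run is regular with constants depending only on $q$.

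In DiaBlo, $h_i$ is the average of $x$ over the block of $i$. Thus $\langle h\rangle=0$, while $\xi=\langle h\odot h\rangle$ satisfies $\mathbb E\xi=1/d$ and $\mathbb E\xi^2\le3/d^2$. By the Paley–Zygmund inequality, $\xi\ge1/(2d)$ with probability at least $1/12$. On that event,

$$
f=\frac{(\sqrt m\,\xi)^q}{m}\ge\frac1m\Big(\frac{N}{2\sqrt m}\Big)^q\ge2^{-q}m .
$$

(b) Use gradient descent with unit steps on the loss $\langle\cos(h+y)\rangle$. The first example is $(\mathbf 1,\frac\pi2\mathbf 1)$, which gives $\Theta=\mathbf 1\mathbf 1^\top$. Every later example is $(x,0)$. Since $x_j^2=1$, each later step acts on the output at $x$ by $h_i\mapsto h_i+\sin h_i$, in either run. Full FT stays at $\bar h=0$, with loss $1$.

In DiaBlo, $1/d\le|h_i|\le1$ after the first step, because $d$ is odd. The map $h\mapsto h+\sin h$ is odd and increasing, and it fixes $\pi$. It multiplies points of $(0,\pi/2]$ by at least $3/2$ and preserves $[\pi/2,\pi]$. After $\lceil\log_{3/2}(2d)\rceil$ further steps, every $|h_i|$ lies in $[\pi/2,\pi]$, so the loss is at most $0$. All entries stay bounded by $1+\pi$ in absolute value, so clipping with $R=5$ is never active. ∎
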